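# Sharp Martingale Concentration for Finitely Many Adaptive Looks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer inspects a Gaussian random walk $n$ times, chooses each time using the data seen so far, and applies a fixed-sample test of level $p$ at every look. We determine the largest possible probability of a false rejection, up to absolute constants, for all $n$ and $p$. With $L=\log(1/p)$, it is
$$\min\Big\{1,\ p\sum_{m=0}^{n-1}L^{1-2^{-m}}\min(2^m,\log L)\Big\}.$$
For many looks we also find the leading constant, a Gumbel limit and an exact integral test. The bounds for many looks extend to martingales, where they give a scale-free counterpart of the finite-time law of the iterated logarithm. They also extend to every random walk without moment assumptions, and to arbitrary symmetric statistics of i.i.d. data.

## 1. Introduction

Time-uniform concentration protects an analyst who watches data as they accumulate. Balsubramani [1] showed that this protection costs a deviation of order $\sqrt{t(\log\log t+\log(1/\delta))}$, and matched the bound with an anti-concentration inequality. This finite-time law of the iterated logarithm (LIL) charges for elapsed time, however rarely the analyst looks.

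An analyst who looks $n$ times would rather pay for $n$ looks. If the times are fixed in advance, the union bound gives the price. But the times are often chosen from the data, with an early return after a promising result and a long wait after a poor one. The union bound then fails, because the statistic no longer has its nominal distribution. The LIL gives no answer either, because the times are unbounded. This paper finds the price.

The simplest setting is a standard Brownian motion $W$. A *schedule* is a sequence of finite times $0=t_0<t_1<t_2<\cdots$ in which $t_k$ is determined by the path up to $t_{k-1}$, possibly with independent randomization. Put $Z_k=W_{t_k}/\sqrt{t_k}$ and
$$\alpha_n(u)=\sup_{\text{schedules}}P\Big(\max_{k\le n}Z_k\ge u\Big).$$
Write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and tail, so that $\alpha_1=\bar\Phi$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

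The case of two looks is a basic result in the theory of adaptive clinical trials.

**Theorem 1** (Proschan and Hunsberger [15]). *For $u>0$, $\ \alpha_2(u)=\bar\Phi(u)+\frac14e^{-u^2/2}$.*

To our knowledge, the order of $\alpha_n(u)$ was not known for any $n\ge3$. Define
$$a_m=\phi(u)\,u^{1-2^{1-m}}\min(2^m,\log u),\qquad \varepsilon(u)=\frac{\int_0^ue^{x^2/2}\bar\Phi(x)\,dx}{\int_0^ue^{x^2/2}\,dx}.$$
By Mills' ratio, $\varepsilon(u)\sim u\phi(u)\log u$ as $u\to\infty$. Our main concentration result covers every number of looks.

**Theorem 2.** *For all $n\ge1$ and $u\ge2$:*

*(a) $\alpha_n(u)\le C\sum_{m=0}^{n-1}a_m$;*

*(b) $\alpha_n(u)\le1-(1-\varepsilon(u))^n$.*

In terms of $p=\bar\Phi(u)$ and $L=\log(1/p)$, one, two, three and four looks inflate the level by factors of order $1$, $L^{1/2}$, $L^{3/4}$ and $L^{7/8}$. This progression ends after about $\log_2\log L$ looks. Each further look adds order $pL\log L$.

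### 1.1 Optimality of Theorem 2

Both bounds are attained. We also describe the tradeoff with elapsed time. Let $\alpha_{n,T}(u)$ be defined like $\alpha_n(u)$, counting only looks with $1\le t_k\le T$.

**Theorem 3.** *Let $n\ge1$ and $u\ge2$.*

*(a) $\alpha_n(u)\ge c\min\{1,\sum_{m=0}^{n-1}a_m\}$.*

*(b) If $u\to\infty$ and $n/\log\log u\to\infty$, then $\alpha_n(u)\sim1-(1-\varepsilon(u))^n$.*

*(c) If $n\ge4\log\log u$ and $T\ge u^9$, then*
$$\alpha_{n,T}(u)\asymp\min\big\{1,\ u\phi(u)\min(n\log u,\ \log T)\big\}.$$

The branch $\log T$ in (c) is the finite-time LIL. At the LIL level, where $u\phi(u)\log T=1$, order $\log T/\log\log\log T$ adaptive looks are necessary and sufficient to see a crossing with probability of order one. This is fewer than one look per doubling of time. A fixed schedule needs at least order $\log T\log\log T$ looks, by the union bound.

Part (b) gives an analogue of the Darling–Erdős theorem [7]: $\alpha_n(u)\to1-\exp(-e^{-x})$ when
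$$u^2=2\log n+\log\log n+2\log\log\log n-\log(4\pi)+2x.$$
There is also an analogue of the Kolmogorov–Erdős test [9].

**Theorem 4.** *Let $2\le u_1\le u_2\le\cdots$. If*
$$\sum_ku_k\phi(u_k)\log u_k<\infty,$$
*then under every schedule, almost surely $Z_k<u_k$ for all large $k$. If the series diverges, then under some schedule, almost surely $Z_k\ge u_k$ infinitely often.*

For instance, the boundary $u_k^2=2\log k+3\log\log k+a\log\log\log k$ eventually holds against every schedule if and only if $a>4$.

### 1.2 Paper Outline

Section 2 states the extensions to martingales and to general statistics, and discusses earlier work. Section 3 proves Theorem 2 and the martingale upper bounds. Section 4 constructs the observers that attain them. Section 5 proves the distribution-free bounds.

## 2. Concentration Bounds for Martingales and General Statistics

### 2.1 Scale-Free Martingale Concentration

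Let $M_k=\xi_1+\dots+\xi_k$ be adapted to $(\mathcal F_k)$. Given a variance process $U_k$, write $Z_k=M_k/\sqrt{U_k}$, with $0/0=0$. Fix levels $2\le u_1\le u_2\le\cdots\le\infty$. Infinite levels contribute zero to the sums below, so finite horizons are included.

**Theorem 5** (Hoeffding-type bound). *Suppose $c_k$ is predictable and $E[e^{\lambda\xi_k}\mid\mathcal F_{k-1}]\le e^{\lambda^2c_k^2/2}$ for all real $\lambda$. With $U_k=\sum_{i\le k}c_i^2$,*
$$P(\exists k:Z_k\ge u_k)\le\sum_k(\log u_k+2)\,u_k\phi(u_k).$$

A schedule is the special case $c_k^2=t_k-t_{k-1}$, so the leading constant is optimal by Theorem 3(b). Nothing is assumed about the size or growth of $U_k$.

The next result needs only second moments. Let $V_k=\sum_{i\le k}E[\xi_i^2\mid\mathcal F_{i-1}]$ and $Q_k=\sum_{i\le k}\xi_i^2$. A *Rademacher martingale* has the form $\sum c_i\sigma_i$, with independent fair signs $\sigma_i$ and predictable $c_i$. It satisfies $V_k=Q_k=\sum_{i\le k}c_i^2$.

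**Theorem 6** (Second-moment bound). *Let $U_k=(2V_k+Q_k)/3$.*

*(a) Every square-integrable martingale satisfies $P(\exists k:Z_k\ge u_k)\le C\sum_ku_k\phi(u_k)$. If the series converges, almost surely $Z_k<u_k$ for all large $k$.*

*(b) For $u\ge2$ and $n\ge u^{11}$, some Rademacher martingale has $P(\max_{k\le n}Z_k\ge u)\ge c\min\{1,nu\phi(u)\}$. If the series in (a) diverges, some Rademacher martingale almost surely has $Z_k\ge u_k$ infinitely often.*

So the factor $\log u$ is present for Gaussian increments and absent for Rademacher ones.

### 2.2 Distribution-Free Bounds

Now let $X_1,X_2,\dots$ be i.i.d. in any measurable space. Schedules take integer values, and $t_k$ is determined by the first $t_{k-1}$ observations.

**Theorem 7** (Symmetric statistics). *Let $A_t$ be an event that depends symmetrically on $X_1,\dots,X_t$. Suppose that for every integer $e\ge0$, the event $B_e=\bigcup_{2^e\le t<2^{e+1}}A_t$ has probability at most $p\le1/16$. Then under every schedule,*
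$$P(A_{t_k}\text{ occurs for some }k\le n)\le C\,np\log\log(1/p).$$

The cost of adaptive timing is thus an iterated logarithm of the confidence level, with no dependence on the sample sizes. For sums, fixed-sample validity is the only hypothesis needed.

**Theorem 8** (Arbitrary random walks). *Let $S_t$ be a sum of $t$ i.i.d. real random variables. Let each $I_t$ be empty or a half-line unbounded above, with $P(S_t\in I_t)\le p\le1/16$. Then under every schedule,*
$$P(S_{t_k}\in I_{t_k}\text{ for some }k\le n)\le C\,np\log(1/p)\log\log(1/p).$$

### 2.3 Discussion

**Remark 1** (Integer times). The value $\alpha_n(u)$ is the same for the Gaussian random walk. In the recursion (1) below, regard a strategy's $\rho_k$ as a function of the earlier innovations, and take $t_1=N$ and $t_k=\lceil t_{k-1}/\rho_k^2\rceil$. As $N\to\infty$, the statistics converge pointwise to those of (1), which have no atom at $u$.

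**Remark 2** (Optimality of the distribution-free bounds). Take the Gaussian walk, $A_t=\{S_t\ge u\sqrt t\}$ and $n\ge4\log\log u$. Then $P(A_t)\asymp\phi(u)/u$, and $P(B_e)\le Cu\phi(u)$ by Section 5.2. By Theorem 3(a), neither Theorem 7 nor Theorem 8 can be improved beyond its constant in this range, whenever its bound is below one. We do not claim that they are optimal for smaller $n$.

**Remark 3** (Other concentration inequalities). An integrable convex functional of the empirical measure is a reverse submartingale. A Chernoff bound for it at time $2^e$ therefore holds throughout the following epoch [13]. Theorem 7 transfers any such bound to adaptive looks, with the sample size rounded down to a power of two.

The time-uniform bounds of [1, 2, 11, 16] are functions of time or accumulated variance. The closest result in terms of the number of steps is due to Chen, Qian, Rakhlin and Zhivotovskiy [5]. For Rademacher martingales they bound an exponential moment of $Z_n^2$ linearly in $n$, which gives $EZ_n^2=O(\log n)$. Theorem 6 determines the order of the crossing probability itself for that class, and its upper bound holds for all square-integrable martingales.

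In the literature on trials, worst-case inflation has been computed for richer two-stage designs [10], and data-driven timing has been studied numerically [14]. The usual remedy is to change the test statistic [4]. Theorem 2(b) gives a valid critical value for the ordinary statistic with any number of stages.

## 3. Proof of Theorem 2 and the Martingale Bounds

Put $Z_0=0$, $\rho_k=\sqrt{t_{k-1}/t_k}$ and $s_k=\sqrt{1-\rho_k^2}$. Then
$$Z_k=\rho_kZ_{k-1}+s_kg_k,\tag{1}$$
where $g_k$ is standard normal and independent of the past. Here $\rho_1=0$, and any predictable choice of $\rho_k\in(0,1)$ for $k\ge2$ defines a schedule.

We write a generic step as $Z'=\rho z+sg$. Its density $K(z,x)=s^{-1}\phi((x-\rho z)/s)$ satisfies
$$\phi(z)K(z,x)=\phi(x)K(x,z).\tag{2}$$
For $\rho>0$, $Z'$ is the position at time $\log(1/\rho)$ of the Ornstein–Uhlenbeck process $O$ with generator $\partial_z^2-z\partial_z$, started at $z$. On $[0,\infty)$ this process has scale function $h(z)=\int_0^{z^+}e^{x^2/2}dx$. The inequalities $x/z\le1$ and $x^2\le xz$ under the integral give
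$$(e^{z^2/2}-1)/z\le h(z)\le2e^{z^2/2}/z\qquad(z>0).\tag{3}$$

### 3.1 An Explicit Bound

*Proof of Theorem 2(b).* Let $f=\min(1,h/h(u))$. By Fubini, $Ef(g)=\varepsilon(u)=:\varepsilon$. If $z\le0$, then $f(\rho z+sg)\le f(g)$, so $Ef(Z')\le\varepsilon$.

If $0<z<u$, let $\tau$ be the exit time of $O$ from $(0,u)$. Then $f(O_{r\wedge\tau})$ is a bounded martingale and $P(O_\tau=0)=1-f(z)$. Applying the previous case after an exit at $0$ gives $Ef(Z')\le f(z)+(1-f(z))\varepsilon$.

Hence $E[1-f(Z')]\ge(1-\varepsilon)(1-f(z))$ for all $z<u$. Since $1-f$ vanishes on $[u,\infty)$, induction yields
$$P\big(\max_{k\le n}Z_k<u\big)\ge E\big[1-f(Z_n);\ \max_{k<n}Z_k<u\big]\ge(1-\varepsilon)^n.\qquad\square$$

### 3.2 Proof of Theorem 2(a)

We may assume $u\ge4$. The function $f$ credits the observer with every crossing made before the return to $0$. An observer with few looks misses most of these, so we discount $f$. For $x>0$ and $0<\theta\le1$, put
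$$\Psi(x)=\min\Big\{1,\frac{\min(1,x/u)}{|u^2-x^2|^{1/2}}\Big\},\qquad F_\theta(x)=\min\Big\{1,\frac{h(x)}{h(u)}\Psi(x)^\theta\Big\},$$
and let $F_\theta=0$ on $(-\infty,0]$.

If $x\ge u$ and $y=x^2-u^2$, then (3) gives
$$\frac{h(x)}{h(u)}\ge1+\frac14\int_0^y\frac{e^{w/2}\,dw}{\sqrt{1+w/u^2}}\ge1+\frac y4\ge\max(1,\sqrt y).$$
So $F_\theta=1$ on $[u,\infty)$. The main estimate says that one more look halves the exponent of the discount.

**Lemma 9.** *Let $b(\theta)=\phi(u)u^{1-\theta}\min(1/\theta,\log u)$. There are absolute constants $C_1,C_2\ge1$ such that for $z<u$, $0\le\rho<1$ and $0<\theta\le1$,*
$$EF_\theta(\rho z+sg)\le C_1^\theta F_{\theta/2}(z)+C_2b(\theta).$$

*Proof.* **Case $z\le1$.** For $x\ge2$, (2) gives
$$K(z,x)\le K(1,x)=\frac{\phi(x)}{\phi(1)}\,\frac1s\,\phi\Big(\frac{1-\rho x}s\Big)\le C\phi(x),$$
because either $s\ge1/2$ or $\rho x-1\ge1/2$.

For $x\le2$ we have $\Psi(x)\le1/u$, so $F_\theta(x)\le Cb(\theta)$ by (3). The range $x\ge u$ contributes at most $C\bar\Phi(u)\le Cb(\theta)$. In between, (3) and the substitution $x=uw$ give
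$$\int_2^u\phi F_\theta\,dx\le C\phi(u)u^{1-\theta}\int_{2/u}^1\frac{w^{\theta-1}\,dw}{\sqrt{1-w^2}}\le Cb(\theta).$$

**Case $1<z<u$.** On $x>0$ write $K(z,x)=K(-z,x)+K_0(z,x)$, where
$$K_0(z,x)=K(z,x)\big(1-e^{-2\rho zx/s^2}\big).$$
The first term is covered by the previous case. The second vanishes if $\rho=0$. Otherwise, by reflection, it is the density of $O$ killed at $0$.

Stopped at $0$, $h(O)$ is a nonnegative local martingale. Therefore $\nu(dx)=K_0(z,x)h(x)\,dx/h(z)$ has mass at most one, and Hölder's inequality gives
$$\int K_0(z,x)F_\theta(x)\,dx\le\frac{h(z)}{h(u)}\Big(\int\Psi\,d\nu\Big)^\theta.$$
It remains to show that
$$\int\Psi\,d\nu\le C_1\Psi(z)^{1/2}.\tag{4}$$

Let $y=u^2-z^2$. If $y\le1$, then $\Psi(z)\ge1/2$ and (4) is clear. So let $y>1$, in which case $\Psi(z)=z/(u\sqrt y)$. By (2) and (3),
$$K(z,x)\,h(x)/h(z)\le C\,K(x,z)\,z/x.$$
Substitute $w=\rho x$ and $r=\rho u$, and use $|r^2-w^2|\ge w|r-w|$. With $w$ now denoting the random variable $z+sg$, we obtain
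$$\int\Psi\,d\nu\le\frac{Cz}u\,E\big[|r-w|^{-1/2}G\big],\qquad G=w^{-1/2}\min(1,2zw/s^2)\,\mathbf 1_{w>0}.$$

Always $G\le\sqrt{2z}/s$. Also $G\le\sqrt{2/z}$ unless $w<z/2$, an event of probability at most $e^{-z^2/(8s^2)}\le C(s/z)^3$. Hence $EG^3\le Cz^{-3/2}$.

Next, $E|a+g|^{-3/4}\le C(1+|a|)^{-3/4}$ for all real $a$, as one sees by splitting at $|g|=|a|/2$. After scaling by $s$, Hölder's inequality with exponents $3/2$ and $3$ gives
$$\int\Psi\,d\nu\le\frac{C\sqrt z}u\,(|r-z|+s)^{-1/2}.$$

Finally, $|r-z|+s\ge3\sqrt y/(8u)$. Indeed, if $s<\sqrt y/(2u)$, then $r^2-z^2=y-s^2u^2\ge3y/4$, so $r-z\ge3y/(8u)$. Substituting this bound proves (4). $\square$

*Proof of Theorem 2(a).* Let $v_0=\mathbf 1_{[u,\infty)}$. Put $v_m=1$ on $[u,\infty)$, and $v_m(z)=\sup_\rho Ev_{m-1}(\rho z+sg)$ for $z<u$. Backward induction gives $\alpha_n(u)\le v_n(0)$.

For $z<u$ we have $(u-\rho z)/s\ge\sqrt{u^2-(z^+)^2}$. Thus $v_1(z)\le Ca_0$ for $z\le1$. For $1<z<u$ and $y=u^2-z^2$, (3) gives
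$$v_1(z)\le e^{-y/2}\min(1,y^{-1/2})\le CF_1(z).$$

Put $\theta_m=2^{1-m}$, so that $b(\theta_m)\le a_m$. By Lemma 9 and induction, $v_m\le\beta_m+\gamma_mF_{\theta_m}$ for $m\ge1$, where $\beta_1=Ca_0$, $\gamma_1=C\ge1$, and
$$\gamma_{m+1}=C_1^{\theta_m}\gamma_m,\qquad\beta_{m+1}=\beta_m+C_2\gamma_ma_m.$$
Since $\sum_{m\ge1}\theta_m=2$, the $\gamma_m$ are bounded. Hence $v_n(0)\le\beta_n\le C\sum_{m<n}a_m$. $\square$

### 3.3 Proof of Theorems 5 and 6(a)

Define
$$H_b(z)=\int_0^b(e^{\lambda z}-1)e^{-\lambda^2/2}\,\frac{d\lambda}\lambda,\qquad H=H_\infty.$$
These functions are increasing and vanish at $0$. We have $H'=\Phi/\phi$, and $H_b'\le\sqrt{\pi/2}$ on $(-\infty,0]$. Also
$$H(u)\ge1/(u\phi(u))\qquad(u\ge2).\tag{5}$$
Indeed, $H(2)>10>1/(2\phi(2))$, and the right side has derivative $(1-u^{-2})/\phi(u)\le H'(u)$.

*Proof of Theorem 5.* Conditionally on the past, a step has the form $Z'=\rho z+sX$ with $Ee^{\lambda X}\le e^{\lambda^2/2}$. In particular $EX=0$ and $EX^2\le1$, so $EX^-\le1/2$. We claim that for $u\ge2$,
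$$E\min\{H(Z'^+),H(u)\}\le H(z^+)+\log u+2.\tag{6}$$

By monotonicity we may take $z\ge0$. Let $b=2u$. Then
$$H(u)-H_b(u)\le\int_b^\infty e^{\lambda u-\lambda^2/2}\,\frac{d\lambda}\lambda\le\frac1{2u^2}\le\frac18.$$
It follows that for every real $x$,
$$\min\{H(x^+),H(u)\}\le H_b(x)+\sqrt{\pi/2}\,x^-+1/8.$$
By Fubini and the sub-Gaussian bound,
$$EH_b(Z')\le\int_0^b\big(e^{\lambda\rho z-\lambda^2\rho^2/2}-e^{-\lambda^2/2}\big)\frac{d\lambda}\lambda\le H_{\rho b}(z)+\int_0^b(1-e^{-\lambda^2/2})\frac{d\lambda}\lambda.$$
The right side is at most $H(z)+\frac14+\log b$. Since $\log2+\frac14+\frac18+\frac12\sqrt{\pi/2}<2$, (6) follows.

Now let $Y_k=\min\{1,H(Z_k^+)/H(u_k)\}$. The levels are nondecreasing, so (5) and (6) give
$$E[Y_k\mid\mathcal F_{k-1}]\le Y_{k-1}+(\log u_k+2)u_k\phi(u_k).$$
As $Y_0=0$, and $Y_k=1$ at a crossing, optional stopping completes the proof. $\square$

*Proof of Theorem 6(a).* We use the fact that $\exp(\lambda M_k-\lambda^2U_k/2)$ is a supermartingale for every real $\lambda$ when $U=(2V+Q)/3$; see [8] and [1, Section 5.2]. As above, it suffices to show that
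$$E[H(Z_k^+)\mid\mathcal F_{k-1}]\le H(Z_{k-1}^+)+C.$$

With $\rho=\sqrt{U_{k-1}/U_k}$, we have $|Z_k-\rho Z_{k-1}|\le\sqrt3$. If $Z_{k-1}\le0$, or if $V_k-V_{k-1}\ge5U_{k-1}$ (so that $\rho\le1/2$), then $Z_k\le\max(Z_{k-1},2\sqrt3)$ and the claim holds.

Otherwise, rescaling $\lambda$ and using Frullani's integral,
$$H(Z_k)=\int_0^\infty\big(e^{\lambda M_k-\lambda^2U_k/2}-e^{-\lambda^2U_{k-1}/2}\big)\frac{d\lambda}\lambda+\frac12\log\frac{U_k}{U_{k-1}}.$$
Given the past, $Z_k$ is bounded and $U_k/U_{k-1}$ has mean at most $6$. So Fubini applies, and the conditional expectation is at most $H(Z_{k-1})+\frac12\log6$. Since $Z_k\ge-\sqrt3$ here, $H(Z_k^+)\le H(Z_k)+C$. This proves the inequality.

If the series converges, then $u_k\to\infty$. Infinitely many crossings would therefore force a crossing of $\max(u_k,A)$ for every $A$. By dominated convergence, the bound for those levels tends to $0$ as $A\to\infty$. $\square$

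### 3.4 Proof Discussion

Mixing exponential supermartingales is the method of Robbins and Siegmund [16], and power-law mixtures for square-root boundaries appear in Shepp [17]. In [1] the measure $d\lambda/\lambda$ is made finite by logarithmic weights, which tie the bound to a unit of time. We leave the measure infinite and pay for new scales as they become relevant. However far one step moves the clock, the newly relevant scales have mass about $\log u$. That is the source of the logarithm in (6).

## 4. Proof of Theorem 3 (Anti-Concentration Bound)

### 4.1 Preliminaries and Proof Overview

The observer makes repeated *attempts*. An attempt begins with a look so late that the past is almost forgotten. If the result is moderately high, the observer predicts when a crossing would occur and looks just before that time. This reduces the timing uncertainty to roughly its square root, and the step is repeated. The same square-root scheme is used to control overshoot in multistage tests by Lorden [12] and Bartroff [3].

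An attempt *succeeds* if one of its looks has $Z\ge u$.

**Lemma 10** (Repetition). *Suppose that from every state an attempt uses between $1$ and $\ell\le n$ looks, at most $1+\mu$ on average, and succeeds with probability at least $q$. Let $0<\eta<1$ and*
$$N\le\Big\lceil\frac{n-\ell+1}{1+\mu/\eta}\Big\rceil.$$
*With probability at least $(1-\eta)(1-(1-q)^N)$, one of the first $N$ attempts succeeds within $n$ looks.*

*Proof.* Call an attempt timely if its predecessors used at most $n-\ell$ looks. Apply Markov's inequality to the number of looks beyond the first in each attempt. Except with probability $\eta$, the first $N-1$ attempts use at most $(N-1)(1+\mu/\eta)<n-\ell+1$ looks, and then all $N$ attempts are timely.

Let $P_i$ be the probability of a timely success among the first $i$ attempts. Timeliness is known when an attempt starts, so $P_i\ge P_{i-1}+q(1-\eta-P_{i-1})$. Solving this recursion gives the claim. $\square$

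For $0<z<u$ define a weight and a measure of timing uncertainty:
$$\Lambda(z)=\frac{u\phi(u)}{z\phi(z)},\qquad R(z)=\frac{u\sqrt{u^2-z^2}}z.$$
A *pursuit step with margin $\kappa$*, from $z\in[2\kappa,u)$, uses the $\rho\in(0,1)$ that solves $\rho u=z+\kappa s$. It is *on track* if $|\rho Z'-z|<\kappa s$.

**Lemma 11** (Pursuit). *On track, $u/3<Z'<u$ and $R(Z')^2\le16\kappa R(z)$. Moreover,*
$$E[\Lambda(Z');\ \text{on track}]\ge\Lambda(z)\,P(|g|<\kappa).$$

*Proof.* On track, $u\frac{z-\kappa s}{z+\kappa s}<Z'<u$. Since $\kappa s\le z/2$, the first claim follows. Since $\rho\ge z/u$, we have $s\le\sqrt{u^2-z^2}/u$, and so
$$R(Z')^2=u^2\Big(\frac{u^2}{Z'^2}-1\Big)\le\frac{4\kappa sz\,u^2}{(z-\kappa s)^2}\le\frac{16\kappa su^2}z\le16\kappa R(z).$$
By (2) and the substitution $\rho x=z+sg$,
$$E[\Lambda(Z');\ \text{on track}]=\Lambda(z)\,E\Big[\frac z{z+sg};\ |g|<\kappa\Big].$$
Convexity and the symmetry of $g$ give the last claim. $\square$

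### 4.2 Full Proof of Theorem 3

For bounded $u$, parts (a) and (c) follow from one look, as does (a) for $n=1$. So let $u$ be large and $n\ge2$. Put $m_0=\lceil\log_2\log u\rceil$. For fixed $\kappa\ge1$ and $1\le m\le m_0$, an attempt has three stages.

1. **Restart.** From the current state $z$, take $\rho=u^{-2}/\max(2u,|z|)$. For the very first look take $t_1=1$. The new state has density $(1+o(1))\phi$ on $[0,u]$, uniformly in $z$. Abandon the attempt unless the new state lies in $[2\kappa,u)$.
2. **Pursue.** Make $m-1$ pursuit steps, abandoning the attempt as soon as one is off track. The first has margin $\kappa$. Each later one has margin $\kappa+j$, where $j$ is the number of pursuit steps after it. These margins are allowed because $u/3\ge2(\kappa+m_0)$.
3. **Finish.** From the state $x$ so reached, make one look with $\rho=x/u$.

Suppose the restart lands at $z\in[2\kappa,u)$, and write $\theta=2^{1-m}$. By Jensen's inequality, $\sum_{j\ge0}2^{-j-1}\log(16(\kappa+j))\le\log(32\kappa)$. Iterating Lemma 11 therefore gives, on track,
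$$R(x)\le32\kappa\,(u^2/z)^\theta.\tag{7}$$
It also gives
$$E[\Lambda(x);\ \text{on track}]\ge\gamma(\kappa)\Lambda(z),\qquad\gamma(\kappa)=P(|g|<\kappa)\prod_{j\ge0}P(|g|<\kappa+j).\tag{8}$$
Here $\gamma(1)>0$, and $\gamma(\kappa)\to1$ as $\kappa\to\infty$.

Attempts are short on average. A second look is made with probability at most $\bar\Phi(2\kappa)+o(1)$. A third is made only if the second exceeds $u/3$. By Cauchy–Schwarz, the second is at most $1+\sqrt{g^2+g'^2}$, where $g,g'$ are the first two innovations. So a third look has probability at most $e^{-(u/3-1)^2/2}$, and the mean length is at most
$$1+\bar\Phi(2\kappa)+o(1).\tag{9}$$

*Proof of (a).* Take $\kappa=1$ and $m=\min(n-1,m_0)$. With $y=u^2-x^2$, the final look succeeds with probability
$$\bar\Phi(\sqrt y)\ge\frac{c\,e^{-y/2}}{1+\sqrt y}=\frac{c\,\Lambda(x)}{u/x+R(x)}\ge\frac{c\,\Lambda(x)}{1+2R(x)}.$$
By (7) and (8), an attempt succeeds with probability at least
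$$q=c\,u\phi(u)\int_2^u\Big(\frac z{u^2}\Big)^\theta\frac{dz}z\ge c\,a_m.$$
Lemma 10 with $\ell=m+1$, $\mu=1$ and $\eta=1/2$ gives $\alpha_n(u)\ge c\min\{1,(n-m)a_m\}$.

Finally, $a_j\le2^{j-m+1}a_m$ for $j<m$, and $a_j\le e^2a_{m_0}$ for $j\ge m_0$. Hence $\sum_{j<n}a_j\le C(n-m)a_m$. $\square$

*Proof of (b).* Take $m=m_0$ and a large fixed $\kappa$. By (7), $R(x)\le R_0:=32e^4\kappa$. Thus $d:=u(u-x)$ lies in $[0,R_0^2]$, and $\Lambda(x)=(1+o(1))e^{-d}$ uniformly.

Replace the final look by $J$ looks at times $t(1+r/u^2)$, for $r\in\{\delta,2\delta,\dots,J\delta\}$, where $t$ is the current time. We have $W_{t(1+r/u^2)}=\sqrt t\,(x+W'_r/u)$ for a new Brownian motion $W'$. Since $\sqrt{1+r/u^2}\le1+r/(2u^2)$, the look indexed by $r$ succeeds if $W'_r-r/2\ge d$.

The supremum of $W'_r-r/2$ over $r\ge0$ is standard exponential. Its distribution function is continuous, so those of the grid maxima converge to it uniformly. Choose $\delta$ and $J$, depending only on $\kappa$, so that the grid succeeds with probability at least $(1-1/\kappa)e^{-d}$ for all $d\in[0,R_0^2]$. By (8), we may then take
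$$q=(1-o(1))(1-1/\kappa)\gamma(\kappa)\,u\phi(u)\int_{2\kappa}^u\frac{dz}z=(1-o(1))(1-1/\kappa)\gamma(\kappa)\,\varepsilon(u).$$

The bound (9) still holds. Apply Lemma 10 with $\ell=m_0+J=o(n)$, $\mu=2\bar\Phi(2\kappa)$ and $\eta=\sqrt\mu$. Using $1-e^{-aw}\ge a(1-e^{-w})$ for $0\le a\le1$ and $w\ge0$, we get
$$\liminf\frac{\alpha_n(u)}{1-(1-\varepsilon(u))^n}\ge\frac{1-\eta}{1+\eta}\,(1-1/\kappa)\,\gamma(\kappa).$$
Let $\kappa\to\infty$ and combine with Theorem 2(b). $\square$

*Proof of (c).* Theorem 2(b) gives the upper bound $Cnu\phi(u)\log u$. For the other upper bound, cover $[1,T]$ by $Cu^2\log T$ intervals $[t,t(1+u^{-2})]$. By reflection, each contains a crossing with probability at most $2\bar\Phi(u/\sqrt{1+u^{-2}})\le C\phi(u)/u$.

For the lower bound, note that $n\ge2m_0$. Use the attempts from (a), for which $q\asymp u\phi(u)\log u$, and apply Lemma 10 with
$$N=\min\big\{\lceil n/6\rceil,\ \lfloor\log T/(9\log u)\rfloor,\ \lfloor e^{u^2}\rfloor\big\}.$$
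This gives success with probability at least $c\min(1,Nq)$, which has the required order.

It remains to check the horizon. While $|Z_k|\le2u$, a restart multiplies time by at most $4u^6$, the next look by at most $u^2/4$, and each later look by at most $9$. An attempt thus multiplies time by at most $u^89^{m_0}\le u^9$, and $N$ attempts end by time $T$. By Theorem 2(b) and symmetry, some $|Z_k|$ exceeds $2u$ during these attempts with probability at most $2N(m_0+1)\varepsilon(2u)=o(\min(1,Nq))$. $\square$

### 4.3 Proof of Theorem 4

The convergence half follows from Theorem 5 by the argument that ends Section 3.3.

For divergence, we may raise all levels to at least a large absolute constant. Let $\psi(u)=u\phi(u)\log u$, which decreases on $[2,\infty)$, and let $w_j=u_{2^{j+1}}$. By Cauchy condensation, $\sum_j2^j\psi(w_j)=\infty$. The terms with $w_j>j$ have a finite sum, so we discard them.

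For each remaining large $j$, spend the looks $2^j\le k<2^{j+1}$ on attempts at level $w_j$. Attempts work from any state, so this block contains a crossing with conditional probability at least $c\min\{1,2^j\psi(w_j)\}$. Lévy's conditional Borel–Cantelli lemma completes the proof. $\square$

### 4.4 Proof of Theorem 6(b)

A Rademacher martingale obeys (1) with signs in place of the $g_k$. For bounded $u$, equal weights and $\lceil u^2\rceil$ positive signs give the bound. So let $u$ be large.

An attempt starts with a step having $\rho\max(1,|z|)\le1/10$, followed by one with $\rho=2^{-1/2}$. It is abandoned unless both signs are positive, in which case $Z\in[1.3,1.5]$. It then uses $s=\delta z^{-4}$ from state $z$, until $Z$ leaves $[1,u)$. Here $\delta$ is a small absolute constant.

For smooth $G$, Taylor expansion shows that these small steps satisfy
$$EG(Z')-G(z)=\frac{s^2}2\big(G''(z)-zG'(z)\big)+O\Big(s^4z^2\max_{1\le i\le4}\ \sup_{|x-z|\le2s}|G^{(i)}(x)|\Big).$$
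We apply this to
$$G_1(z)=\int_1^ze^{x^2/2}(2-1/x)\,dx,\qquad G_2(z)=\int_{1/2}^ze^{x^2/2}\int_x^\infty w^8e^{-w^2/2}\,dw\,dx.$$

For $G_2$, the main term is $-\delta^2/2$ and the error is $O(s^4z^{12})=O(\delta^4)$. So for small $\delta$, the mean exit time from $z$ is at most $CG_2(z)\le Cz^8$. In particular, attempts have bounded mean length. By Markov's inequality and the Markov property, an attempt exceeds $Cu^{10}$ steps with probability at most $e^{-u^2}$.

For $G_1$, the main term is $s^2z^{-2}e^{z^2/2}/2$ and the error is $O(s^4z^5e^{z^2/2})$. So $G_1(Z)$ is a submartingale for small $\delta$. It is nonpositive at a lower exit, and at most $G_1(u+1/u)\le C/(u\phi(u))$ at an upper exit. By optional stopping, an attempt succeeds with probability at least $c\,u\phi(u)$.

Truncate attempts at $\ell=Cu^{10}\le n/2$ steps, and apply Lemma 10 with $\mu=C$ and $\eta=1/2$. This proves the first claim. The second follows as in Section 4.3, with $\psi(u)=u\phi(u)$. $\square$

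## 5. Miscellaneous Results: Distribution-Free Bounds

Both proofs use the following entropy estimate, in the manner of Csiszár [6].

**Lemma 12.** *Let $Y\in[0,1]$ be a function of finitely many observations, symmetric in the first $t$, with mean $\mu>0$. Suppose $Jr\le t$ for positive integers $J,r$. Under the measure $(Y/\mu)\,dP$, the law of any $r$ of the first $t$ observations is within $\sqrt{\log(1/\mu)/(2J)}$ of their original law in total variation.*

*Proof.* The new measure has relative entropy at most $\log(1/\mu)$. Relative entropy with respect to a product measure is superadditive over disjoint blocks. By symmetry, $J$ disjoint blocks of size $r$ contribute equally. Apply Pinsker's inequality to one of them. $\square$

### 5.1 Proof of Theorem 7

We would like to use $\sum_eP(B_e\mid\mathcal F_t)$ as a potential, but this sum may be infinite. We therefore replace each distant term by its excess over a small allowance, and repeat this at ever greater distances.

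Condition on any randomization, and let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. For $j\ge0$ put
$$p_j=2^{-j}p,\qquad d_j=\lceil\log_2(2\log(1/p_j))\rceil,\qquad D_j=\sum_{i<j}d_i,\qquad r_{e,j}=\lfloor2^{e-D_j}\rfloor.$$
Define $Y_{e,0}=\mathbf 1_{B_e}$ and
$$Y_{e,j+1}=\big(E[Y_{e,j}\mid\mathcal F_{r_{e,j+1}}]-p_j\big)^+.$$
Each $Y_{e,j}$ lies in $[0,1]$ and is symmetric in the first $r_{e,j}$ observations.

We show by induction that $EY_{e,j}\le p_j$. Suppose $\mu=EY_{e,j}\le p_j$. If $r_{e,j+1}=0$ or $\mu=0$, then $Y_{e,j+1}=0$. Otherwise, Lemma 12 with $J=2^{d_j}$ gives
$$EY_{e,j+1}\le E\big(E[Y_{e,j}\mid\mathcal F_{r_{e,j+1}}]-\mu\big)^+\le\mu\sqrt{\frac{\log(1/\mu)}{2J}}\le\frac{p_j}2,$$
because $\mu^2\log(1/\mu)$ increases on $[0,1/16]$. In particular $Y_{e,j}=0$ for all large $j$, and we set $Y_{e,\infty}=0$.

Let $j(e,t)$ be the number of $j\ge1$ with $t\le r_{e,j}$, and define
$$\Pi_t=\sum_{e:\,2^{e+1}>t}E[Y_{e,j(e,t)}\mid\mathcal F_t].$$
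Then $\Pi_0=0$. Also $\Pi_t\ge1$ on $A_t$, because the epoch $e$ containing $t$ has $j(e,t)=0$.

For $r\le r_{e,j+1}$, the definition of $Y_{e,j+1}$ gives
$$E[Y_{e,j}\mid\mathcal F_r]\le p_j+E[Y_{e,j+1}\mid\mathcal F_r].$$
For $0\le r<t$, chain these inequalities from $j(e,t)$ to $j(e,r)$ and sum over $e$. At most $d_j+1$ terms of $\Pi_t$ have $j(e,t)=j$. Therefore
$$E[\Pi_t\mid\mathcal F_r]\le\Pi_r+2\sum_{j\ge0}(d_j+1)p_j\le\Pi_r+Cp\log\log(1/p).$$

Under a schedule, $\{t_{k-1}=r,\ t_k=t\}\in\mathcal F_r$. Hence $\Pi_{t_k}-Ckp\log\log(1/p)$ is a supermartingale in $k$. Stopping it at the first rejection, or at $n$, proves the theorem. $\square$

### 5.2 Proof of Theorem 8

Let $J=\lceil8\log(1/p)\rceil$, and consider a window of integers $N-N/J\le t\le N$. We show that $S_t\in I_t$ somewhere in the window with probability at most $8p$.

Let $m_r$ be a median of $S_r$, with $m_0=0$. The half-lines $I_t+m_{N-t}$ are nested, so their union $I$ equals one of them, say the one with $t=t^*$. Put $\mu=P(S_N\in I)$. After the first crossing in the window, the remaining increment is at least its median with probability at least $1/2$. So a crossing has probability at most $2\mu$.

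If $\mu>p$, then $t^*<N$. Apply Lemma 12 to $Y=\mathbf 1\{S_N\in I\}$ and the last $N-t^*$ observations. The total variation distance is at most $1/4$, so
$$P\big(S_N-S_{t^*}\le m_{N-t^*}\ \big|\ S_N\in I\big)\ge1/4.$$
These two events together imply $S_{t^*}\in I_{t^*}$. Hence $\mu\le4p$, which proves the window bound.

Each epoch is covered by $J$ windows. The events $A_t=\{S_t\in I_t\}$ therefore satisfy $P(B_e)\le8Jp$. If $8Jp\le1/16$, apply Theorem 7 with $8Jp$ in place of $p$. Otherwise the claimed bound exceeds one for a suitable $C$. $\square$

## References

[1] A. Balsubramani. Sharp finite-time iterated-logarithm martingale concentration. arXiv:1405.2639, 2014.

[2] A. Balsubramani. The multiply iterated law of the iterated logarithm: game-theoretic foundations of sequential detection boundaries. arXiv:2606.28324, 2026.

[3] J. Bartroff. Asymptotically optimal multistage tests of simple hypotheses. *Ann. Statist.* 35, 2007.

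[4] P. Bauer and K. Köhne. Evaluation of experiments with adaptive interim analyses. *Biometrics* 50, 1994.

[5] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

[6] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.

[7] D. A. Darling and P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 1956.

[8] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14, 2009.

[9] P. Erdős. On the law of the iterated logarithm. *Ann. of Math.* 43, 1942.

[10] A. C. Graf and P. Bauer. Maximum inflation of the type 1 error rate when sample size and allocation rate are adapted in a pre-planned interim look. *Stat. Med.* 30, 2011.

[11] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 2021.

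[12] G. Lorden. Asymptotic efficiency of three-stage hypothesis tests. *Ann. Statist.* 11, 1983.

[13] T. Manole and A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inform. Theory* 69, 2023.

[14] M. A. Proschan, D. A. Follmann and M. A. Waclawiw. Effects of assumption violations on type I error rate in group sequential monitoring. *Biometrics* 48, 1992.

[15] M. A. Proschan and S. A. Hunsberger. Designed extension of studies based on conditional power. *Biometrics* 51, 1995.

[16] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41, 1970.

[17] L. A. Shepp. A first passage problem for the Wiener process. *Ann. Math. Statist.* 38, 1967.
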